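# How sensitive is particle Gibbs with ancestor sampling to its model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the kernel of particle Gibbs with ancestor sampling (PGAS) can change when the state-space model is perturbed. If the log-densities at time $t$ change by at most $\Delta_t$, we show that the kernel moves by at most $CT^2\log T\sum_t\Delta_t$ in total variation, where $T$ is the length of the data record and $C$ is an absolute constant. The bound holds for every model and every number of particles, without mixing, compactness or bounded weights. In particular, it removes the number of particles from the Lipschitz constant used in the convergence proof of particle stochastic approximation EM (PSAEM). We also show that a factor $\sqrt T$ is unavoidable, so the sampler can be much more sensitive than the distribution it targets. The proof writes the particle system as a complex mixture of branching processes.

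## I. Introduction

Algorithms that learn a dynamical system often change the model while they sample from it. The PSAEM algorithm of Lindholm and Lindsten [1] makes one sweep of PGAS [2], [3] between consecutive parameter updates. Its analysis therefore needs to know that nearby models give nearby PGAS kernels.

We write the state-space model as
$$
x_0\sim m_0,\qquad x_t\sim m_t(\cdot\mid x_{t-1}),\qquad g_t(x_t)=p(y_t\mid x_t),\qquad t=1,\dots,T. \tag{1}
$$
The observations $y_{1:T}$ are fixed, and $g_0=1$. The state space is arbitrary. The densities are finite and measurable, but they may vanish or be unbounded.

Theorem 1 of [1] shows that the PGAS kernel with $N$ particles is Lipschitz in the parameter, on a compact state space and under strong mixing. Its constant is proportional to $NT$ and depends on lower bounds for the densities. The authors expect the growth in $N$ to be spurious, because the output approaches the smoothing distribution as $N\to\infty$.

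That reasoning concerns one fixed model. For any $N$, however, there are models in which the output is far from the smoothing distribution and a single particle can take over the population. This suggests a different question: *over all models and all numbers of particles, how much can PGAS amplify a small change in the model?* It is not evident that the answer is finite. We show that it is polynomial in $T$.

## II. Problem formulation and conceptual solution

Given $N\ge2$ and a reference trajectory $x'_{0:T}$ of positive joint density, PGAS proceeds as follows.

1. Draw $x_0^i\sim m_0$ for $i<N$, and set $x_0^N=x_0'$.
2. For $t=1,\dots,T$:
   - For each $i<N$, choose an ancestor $j$ with probability proportional to $g_{t-1}(x_{t-1}^j)$, and draw $x_t^i\sim m_t(\cdot\mid x_{t-1}^j)$.
   - Set $x_t^N=x_t'$, and choose its ancestor with probability proportional to $g_{t-1}(x_{t-1}^j)\,m_t(x_t'\mid x_{t-1}^j)$.
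3. Choose $i$ with probability proportional to $g_T(x_T^i)$, and return its ancestral path.

Let $\Pi(x',\cdot)$ be the law of the output. Consider a second model, marked by tildes, such that pointwise
$$
e^{-\Delta_t}m_t\le\widetilde m_t\le e^{\Delta_t}m_t,\qquad e^{-\Delta_t}g_t\le\widetilde g_t\le e^{\Delta_t}g_t, \tag{2}
$$
and put $\Delta=\sum_{t=0}^T\Delta_t$. The two smoothing distributions, when they exist, are within $\Delta$ of each other in total variation. We therefore define the *amplification factor*
$$
\mathcal A(T)=\sup\frac{\|\Pi(x',\cdot)-\widetilde\Pi(x',\cdot)\|_{\rm TV}}{\Delta}.
$$
The supremum is over all state spaces, all pairs of models satisfying (2) with $\Delta>0$, all references and all $N\ge2$.

A coupling that keeps all particles equal pays for each particle, so we take another route. The particles interact only through the sums that normalize their weights. After making the number of particles Poisson, we remove these sums by Laplace inversion, which leaves a complex mixture of branching processes. The mixture may have size $e^{CT\log T}$, but this bound persists for *complex* perturbations of order $1/T$. For real perturbations the expectations of interest are at most one. Interpolating between these two facts costs only the logarithm of the size.

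Throughout, $T\ge3$, and $C$ denotes an absolute constant that may change from line to line.

## III. Related work and contributions

Continuity of the kernel in the parameter is a standard hypothesis for stochastic approximation with Markovian noise [4], [5]. The closest result to ours is [1, Theorem 1]. Cardoso et al. [6] prove related Lipschitz estimates for PaRIS particle Gibbs, and their constant also contains a factor $N-1$.

Other work controls the distance from the kernel to its target for bounded weights [7], and its dependence on the reference under strong mixing [8]. For unconditional particle filters, [9] studies the stability of filter derivatives, and [10] develops a perturbation theory for Feynman–Kac models and their particle approximations. We know of no earlier perturbation bound for the output law that is uniform in both the model and $N$, for either the conditional or the unconditional filter. We give such a bound for both, together with a lower bound.

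Several ingredients are classical:

- the removal of a normalizing sum by an auxiliary integral [11];
- Laplace inversion in a sector [12];
- analytic de-Poissonization [13];
- the fact that $1-e^{-w}$ preserves symmetric sectors [14].

Deducing sensitivity bounds from holomorphic extensions is also familiar for spin systems [15]. The new step is to choose each inversion contour according to the preceding one and to track *asymmetric* sectors. The angles lost at successive times then add up instead of doubling.

## IV. PGAS as a selection system

A *configuration* is a finite sum of point masses $\chi=\sum_i\delta_{x^i}$. For a function $v$ and a kernel $Q$, write $\chi(v)=\sum_iv(x^i)$ and $\chi Q=\sum_iQ(x^i,\cdot)$. A *$Q$-draw from $\chi$* is a parent–child pair $(x,z)$ with law proportional to $\chi(dx)Q(x,dz)$.

A *selection system* is specified by nonnegative kernels $Q_0,\dots,Q_T$ and $K_0,\dots,K_{T+1}$, with finite mass at every point. Put $n=N-1$. The system starts from a single point, $\chi_{-1}=\delta_o$. For $t=0,\dots,T$, the configuration $\chi_t$ consists of the children of $n$ $Q_t$-draws and one $K_t$-draw, made independently from $\chi_{t-1}$. The output is the child of a $K_{T+1}$-draw from $\chi_T$. If a normalizing sum vanishes, the configuration becomes empty and the output is a failure symbol.

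PGAS is a selection system on paths. Take $Q_0=m_0$ and $K_0=\delta_{x_0'}$, and for a path $x=x_{0:t-1}$ put
$$
Q_t(x,\cdot)=g_{t-1}(x_{t-1})\,\delta_x\otimes m_t(\cdot\mid x_{t-1}),\qquad
K_t(x,\cdot)=g_{t-1}(x_{t-1})\,m_t(x_t'\mid x_{t-1})\,\delta_{(x,x_t')}.
$$
Finally, put $K_{T+1}(x,\cdot)=g_T(x_T)\delta_x$.

Taking $K_t=Q_t$ for $t\le T$ gives the ordinary particle filter. General proposals and non-Markovian models fit the same definition.

## V. Stability

### A. Theoretical results

**Theorem 1 (Stability of selection systems).** *Consider two selection systems with the same $N$. Suppose that the kernels $\widetilde Q_t,\widetilde K_t$ have densities in $[e^{-d_t},e^{d_t}]$ with respect to $Q_t,K_t$. Then the total variation distance between their output laws is at most*
$$
C\min\Big\{\Big(N\sum_td_t^2\Big)^{1/2},\ \ T^2\log T\,\sum_td_t\Big\}.
$$

*Proof.* See Appendices A and B. ∎

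The first bound is elementary. The second, which does not involve $N$, is the main result.

**Theorem 2 (Amplification by PGAS).** *For all $T\ge3$,*
$$
C^{-1}\sqrt T\le\mathcal A(T)\le C\,T^2\log T .
$$

*Proof.* For the upper bound, apply Theorem 1 with $d_t=\Delta_{t-1}+\Delta_t$, where $\Delta_{-1}=\Delta_{T+1}=0$. The lower bound is proved in Section VI-A. ∎

For a parameterized model we need one assumption.

**(A1)** For all $\theta,\widetilde\theta$, the corresponding models satisfy (2) with $\Delta_t=L\|\theta-\widetilde\theta\|$.

Assumption (A5) of [1] implies (A1), with $L=\max\{L_1/\delta_1,L_2/\delta_2\}$ in the notation of that paper. Exponential families with bounded sufficient statistics also satisfy (A1), whatever their base densities, provided the natural parameters and log-normalizers are Lipschitz. Theorem 1 gives the following at once.

**Corollary 1 (Lipschitz continuity, uniformly in $N$).** *Under (A1), for every $N\ge2$ and every bounded $f$,*
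$$
\|\Pi_\theta f-\Pi_{\widetilde\theta}f\|_\infty\le CL\min\{\sqrt{NT},\,T^3\log T\}\,\|f\|_\infty\|\theta-\widetilde\theta\| .
$$

Unbounded log-ratios with exponential tails cost one logarithm.

**Corollary 2 (Unbounded log-ratios).** *Let the kernels of a second selection system have densities $e^{h}$ with respect to those of the first. Suppose that, in a run of the first system, every draw satisfies $|h(x,z)|\le\delta U$, where $\delta\le1$ and $U\ge0$ is a random variable with $\mathbb Ee^U\le B$. Then the output laws are within $C\delta\,T^3\log T\,\log(NTB)$ in total variation.*

*Proof.* Put $u=\log(N(T+2)B)$, and let $\bar h$ be $h$ clipped to $[-\delta u,\delta u]$. Consider the intermediate system with densities $G=e^{h-\bar h}$. Theorem 1, with $d_t=\delta u$, compares it with the second system.

Reweighting a probability measure $\mu$ by $G$ and normalizing moves it by at most $\mu|G-1|$. Coupling draw by draw, the distance from the first system to the intermediate one is therefore at most $\mathbb E\sum_{\rm draws}|G-1|$. By convexity,
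$$
|G-1|\le e^{\delta(U-u)^+}-1\le\delta e^{U-u}.
$$
There are at most $N(T+2)$ draws, so this distance is at most $\delta$. ∎

### B. Practical considerations

In [1] the user is advised to increase $N$ when consecutive trajectories overlap too much. By Corollary 1, one Lipschitz constant serves for all the resulting kernels.

Theorem 2 also applies to inexact evaluation of the densities. To keep one sweep within $\varepsilon$ of the exact sweep, $O(\log(T/\varepsilon))$ correct significant bits are enough, however large $N$ is and however degenerate the weights are.

Errors must be measured in relative terms. Suppose that a perturbation gives probability $\delta$ to a previously impossible final state of overwhelming weight. The output then changes with probability close to $1-(1-\delta)^{N-1}$. For absolute errors, the factor $N$ is thus real.

## VI. Examples

### A. A particle system that measures its own population

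We construct a model in which the particles repeatedly measure the proportion of a label in their population, without disturbing it, and count the outcomes. Let $k=\lfloor T/3\rfloor$. The $T-3k$ surplus steps are placed first, have unit weights and leave the state unchanged.

A state consists of a label $\ell\in\{0,1\}$, a counter and a status. Initially the label is uniform, the counter is zero and the status is *plain*. The label never changes. For $k$ steps the state stays fixed and has weight $e^{\theta\ell}$. Then come $k$ rounds of two steps each.

- **First step.** A particle with label 1 becomes a *decoy* with probability $1/N$. All other particles become plain. Decoys have weight $N^{7/4}$, and plain particles have weight 1.
- **Second step.** Children of decoys are *dead* and have weight 0. A child of a plain particle is *flagged* with probability $N^{-1/2}$, in which case its counter increases by one and its weight is $N$. Otherwise it is plain.

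After division by a constant, these weights are likelihoods of binary observations. The reference is plain, with label and counter zero throughout. Its weight is 1, which is negligible in every step below.

Fix $k$, let $N\to\infty$, and put $p=(1+e^{-k\theta})^{-1}$. We claim that after each round the weighted empirical law of (label, counter) is within $o_P(1)$ of $\mathrm{Bernoulli}(p)\otimes\delta_J$, for a random integer $J$. Before the first round this holds with $J=0$, by the law of large numbers.

Suppose that it holds at the start of a round. Given the past, the number of decoys is asymptotically $\mathrm{Poisson}(p)$. The remaining $N-O_P(1)$ particles have the same limiting law of (label, counter). There are two cases.

- With no decoy, $(1+o_P(1))N^{1/2}$ particles are flagged. Their total weight is of order $N^{3/2}$ and dominates the rest. The claim holds with $J+1$.
- With $j\ge1$ decoys, only $(1+o_P(1))N^{1/4}/j$ children have plain parents. With probability tending to one, none of them is flagged. The claim holds with $J$.

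In both cases the number of particles that carry the weight tends to infinity, so the proportion $p$ is preserved. The final counter of the output therefore converges in law to $\mathrm{Binomial}(k,e^{-p})$.

Now compare $\theta=0$ with $\theta=k^{-3/2}$, so that $\Delta=k^{-1/2}$. The two values of $e^{-p}$ differ by order $k^{-1/2}$. The binomial laws are distinct for every $k$, and by the central limit theorem their distance stays bounded away from zero as $k\to\infty$. Hence $\mathcal A(T)\ge\sqrt k/C$, which completes the proof of Theorem 2.

This family satisfies (A1) with $L=1$. The factor $T^3\log T$ in Corollary 1 thus cannot be replaced by anything of smaller order than $T^{3/2}$, whereas the smoothing distribution has Lipschitz constant $O(T)$.

### B. Linear Gaussian state-space model

Let $x_t=\theta x_{t-1}+w_t$ with $|\theta|<1$, where $x_0$ and the $w_t$ are standard normal, and let the observation density be free of $\theta$. The first experiment of [1] is of this type, and it lies outside the assumptions of the theorems there.

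Let $R=\max_t|x_t'|$, and let $W$ be the largest modulus among the $n(T+1)$ normal variables used in a sweep. Every particle has modulus at most $R+(T+1)W$. A draw from state $x$ to state $z$ has log-ratio
$$
h=(\widetilde\theta-\theta)\,x\,\big(z-\tfrac12(\theta+\widetilde\theta)x\big).
$$
For nearby parameters, Corollary 2 applies with
$$
U=1+W^2/4,\qquad B=4N(T+1),\qquad \delta=16\big(R^2+(T+1)^2\big)|\theta-\widetilde\theta| .
$$
For fixed $T$ and a fixed reference, the Lipschitz constant is therefore $O(\log N)$, whatever the observations and their density.

## VII. Conclusions

The sensitivity of PGAS to relative changes in its model is bounded by a polynomial in the length of the record alone. The independence of $N$ anticipated in [1] thus holds even when the particle approximation is poor, although the sensitivity can then exceed that of the smoothing distribution by a factor $\sqrt T$. We have not determined the exact order of $\mathcal A(T)$ between $\sqrt T$ and $T^2\log T$, and we have not tried to make the absolute constant small.

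## Appendix A. Proof of Theorem 1, stability of selection systems

Fix a real function $f$ of the output, with $|f|\le1$ and $f=0$ on failure. Let $a_t(x,z)$ and $a_t'(x,z)$ be real functions bounded by $d_t$, where for now $\sum_{t=0}^{T+1}d_t\le1$. Put
$$
Q_t^s=(1+sa_t)Q_t,\qquad K_t^s=(1+sa_t')K_t .
$$
For real $|s|<1$, let $H(s)$ be the mean of $f$ in the system with these kernels. We will prove that
$$
|H'(0)|\le\Big(N\sum_td_t^2\Big)^{1/2}\qquad\text{and}\qquad|H'(0)|\le CT^2\log T. \tag{3}
$$

This implies the theorem. There we may assume that every $d_t\le1$, since otherwise the claim is trivial. Interpolate linearly between the two sets of kernels. At every point of the segment, the logarithmic derivative of a time-$t$ kernel is bounded by $e^{d_t}-1\le2d_t$. Apply (3) to these derivatives divided by $2\sum_td_t$, and integrate along the segment.

**Elementary bounds.** For each draw, let $a$ be the value of $a_t$ or $a_t'$ at the drawn pair, and let $\bar a$ be its conditional mean given the preceding configuration. With expectations taken at $s=0$,
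$$
H(s)=\mathbb E\Big[f\prod_{\rm draws}\frac{1+sa}{1+s\bar a}\Big],\qquad H'(0)=\mathbb E\Big[f\sum_{\rm draws}(a-\bar a)\Big]. \tag{4}
$$
The summands are martingale differences, and there are at most $N$ of them at each time. This proves the first bound in (3).

For complex $|s|\le1/(4N)$, the product in (4) has modulus at most $e^{2/3}<2$. Cauchy's estimates give
$$
|H(s)-H(0)-sH'(0)|\le64N^2|s|^2\qquad\text{for }|s|\le1/(8N). \tag{5}
$$

We may assume that the masses $Q_t1$ and $K_t1$ are bounded functions. Indeed, rescale each kernel pointwise so that its mass is capped at $B$. The two runs can be coupled to agree unless a point of mass above $B$ appears, and the probability of this tends to zero as $B\to\infty$. The integrand for $H'(0)$ in (4) is bounded, so the derivatives converge.

**A holomorphic approximation.** Put
$$
\sigma=\frac1{300(T+1)} .
$$
The following is proved in Appendix B.

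**Proposition 1.** *There are a number $M$ with $1\le\log M\le CT\log T$, and a holomorphic function $\widehat H$ on the disc $|s|<\sigma/2$, such that $|\widehat H|\le M$ on the disc and*
$$
|\widehat H(s)-H(s)|\le M\sqrt n\,\exp\Big(-\frac{n\sigma^2}{10(T+1)}\Big)\qquad\text{for real }s\text{ in the disc}. \tag{6}
$$

Let $C_1$ be a large absolute constant. If $N\le C_1T^4\log T$, the first bound in (3) implies the second. Otherwise the right side of (6) is at most $N^{-2}$, so $|\widehat H|\le2$ on the real diameter.

Put $\rho=\sigma/2$. In either half-disc of radius $\rho$, the harmonic measure of the semicircle is
$$
\omega(s)=\frac2\pi\Big|\arg\frac{\rho+s}{\rho-s}\Big| ,
$$
which is at most $3|\operatorname{Im}s|/\rho$ for $|s|\le\rho/2$. The two-constants theorem [16], that is, the maximum principle for $\log|\widehat H|$, gives $|\widehat H(s)|\le2M^{\omega(s)}$.

Thus $|\widehat H|\le2e^{3/2}$ for $|s|\le\rho/(2\log M)$. By Cauchy's estimate, $|\widehat H'|\le C\sigma^{-1}\log M$ on the disc of half this radius, which contains $s=N^{-2}$. Using this $s$ in (5) and (6), we obtain
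$$
|H'(0)|\le C\sigma^{-1}\log M+2+64\le CT^2\log T. \qquad∎
$$

## Appendix B. Proof of Proposition 1, the holomorphic approximation

Throughout, $s$ is complex and $|s|<\sigma/2$. The factors $1+sa_t$ and $1+sa_t'$, and all their weighted averages, then have modulus in $[1-\sigma,1+\sigma]$ and argument in $[-\sigma d_t,\sigma d_t]$. In particular, a normalizing sum vanishes only if it vanishes at $s=0$.

### 1) Poissonization

For a finite complex measure $\mu$ and a function $F$ of configurations, define
$$
\mathcal P_\mu F=e^{-\mu(1)}\sum_{j\ge0}\frac1{j!}\int F(\delta_{z_1}+\dots+\delta_{z_j})\,\mu^{\otimes j}(dz).
$$
For positive $\mu$ this is expectation under a Poisson process. In general it is integration against a complex measure of total variation at most $e^{2\|\mu\|}$.

For bounded $A$ and $v$, sorting index tuples according to which entries coincide gives the usual moment formula
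$$
\mathcal P_\mu\big[\chi^{\otimes j}(A)\,e^{-\chi(v)}\big]=e^{-\mu(1-e^{-v})}\sum_{I}(e^{-v}\mu)^{\otimes|I|}(A_I). \tag{7}
$$
Here $I$ runs over the partitions of $\{1,\dots,j\}$, and $A_I$ is $A$ with the arguments in each block identified.

Let $\lambda_t=ne^{i\tau_t}$, with $\tau_t\in[-\pi,\pi]$ for $t=0,\dots,T$. Define, backwards in time,
$$
F_T(\chi)=\frac{\chi K_{T+1}^sf}{\chi K_{T+1}^s1},\qquad F_{t-1}(\chi)=\varphi_{t,\chi}\Big(\frac1{\chi Q_t^s1}\Big),
$$
where
$$
\varphi_{t,\chi}(u)=\int\frac{\chi K_t^s(dz)}{\chi K_t^s1}\ \mathcal P_{u\lambda_t\chi Q_t^s}\big[F_t(\delta_z+\cdot)\big].
$$
The value of $F_T$ or $F_{t-1}$ is zero when one of its normalizing sums vanishes.

By induction, $F_t(\chi)$ is holomorphic in $s$ and bounded uniformly in $(\chi,s,\tau)$, with a bound that so far depends on $n$. It involves only the angles $\tau_{t+1},\dots,\tau_T$. Each $\varphi_{t,\chi}$ is entire.

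### 2) Cones and contours

Put $\eta=100\sigma^2$, so that $3(T+1)\eta=\sigma$. For $|c|\le b\le4\sigma$, define the closed convex cone
$$
\mathcal C(c,b)=\{w:|\arg w-c|\le\pi/2-b-\eta\}\cup\{0\}.
$$
Each of these cones satisfies
$$
\{|\arg w|\le\pi/2-10\sigma\}\subset\mathcal C(c,b)\subset\{|\arg w|\le\pi/2-\eta\}\cup\{0\}. \tag{8}
$$

**Lemma 1.** *Let $\mathcal C$ be one of these cones, and put $\kappa=1-2\sigma$.*

1. *If $r\ge0$ and $v\in r+\mathcal C$, then $1-e^{-v}\in(1-e^{-r})+\mathcal C$.*
2. *If $|\beta|\ge1-\sigma$ and $|\arg\beta|\le10\sigma$, then $\beta\in\kappa+\mathcal C$.*

*Proof.* Let $w=x+iy$ be a nonzero point of $\mathcal C$. Then $1-e^{-w}$ has positive real part, and the tangent of its argument is $\sin y/(e^x-\cos y)$.

If $|y|\le\pi$, this tangent lies between $0$ and $y/x$. If $|y|>\pi$, then $x\ge\pi\eta$ by (8), and the tangent has modulus at most
$$
(e^{2x}-1)^{-1/2}\le(2\pi\eta)^{-1/2}\le\cot(10\sigma).
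$$
In both cases $1-e^{-w}\in\mathcal C$. The first claim now follows from
$$
1-e^{-r-w}=(1-e^{-r})+e^{-r}(1-e^{-w}).
$$
The second claim follows from (8) and
$$
\operatorname{Re}\beta-|\operatorname{Im}\beta|\tan(10\sigma)\ge(1-\sigma)(1-250\sigma^2)\ge\kappa. \qquad∎
$$

Let $\Gamma$ be the contour that comes in from infinity along $\arg\xi=-\pi/2-\eta$, follows the unit circle through $1$, and leaves along $\arg\xi=\pi/2+\eta$. Then $\int_\Gamma|e^\xi|\,|d\xi|\le C/\eta$.

**Lemma 2.** *Let $\psi$ be entire and bounded on the sector $-\alpha_-\le\arg w\le\alpha_+$, where $\alpha_\pm\in[2\eta,\pi/4]$. Then*
$$
\psi(1)=\frac1{2\pi i}\int_\Gamma e^\xi\int e^{-\xi w}\psi(w)\,dw\,d\xi .
$$
*The inner integral runs from $0$ to infinity, along the lower edge of the sector if $\operatorname{Im}\xi\ge0$ and along the upper edge otherwise.*

*Proof.* We have $|\arg(\xi w)|\le\pi/2-\eta$ and $|\xi|\ge1$, so the double integral converges absolutely. Integrate first in $\xi$. The upper half of $\Gamma$ gives $e^{1-w}/(w-1)$, and the lower half gives its negative. What remains is Cauchy's formula for $e^{1-w}\psi(w)$ at $w=1$, taken over the boundary of the sector. ∎

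### 3) A mixture of branching processes

An *elementary function* of degree $k$ with cone $\mathcal C$ has the form
$$
E(\chi)=\sum_{j=0}^k\chi^{\otimes j}(A_j)\,e^{-\chi(v)},
$$
where the $A_j$ and $v$ are bounded complex functions. It comes with a real function $r\ge0$ such that $v-r\in\mathcal C$ pointwise. Its *majorant* is
$$
E^\#(\chi)=\sum_{j=0}^k\chi^{\otimes j}(|A_j|)\,e^{-\chi(r)}\ \ge\ |E(\chi)| .
$$
A *mixture of size $M$* is a function $\int E_\alpha\,d\alpha$, where $d\alpha$ is a positive $\sigma$-finite measure, the family is jointly measurable, and $\sup_\chi\int E_\alpha^\#(\chi)\,d\alpha\le M$.

**Lemma 3.** *Let $-1\le t\le T$, and suppose that $\sum_{j>t}|\tau_j|\le\sigma$. Put*
$$
b_t=4\sigma-\sum_{j=t+1}^T\big(3\eta+|\tau_j|+\sigma d_j\big)\ \ge\ \sigma .
$$
*For every $c$ with $|c|\le b_t$, the function $F_t$ is a mixture of elementary functions of degree $2(T-t)+1$ with cone $\mathcal C(c,b_t)$, and of size $M_t=(C/\eta^2)^{T-t+1}$.*

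*Proof.* We use backward induction. First,
$$
F_T(\chi)=\int_0^\infty\chi(K_{T+1}^sf)\,e^{-\omega\chi(K_{T+1}^s1)}\,d\omega .
$$
By Lemma 1(2) we may take $r=\kappa\omega K_{T+1}1$. The size is at most $(1+\sigma)/\kappa$.

Now assume the claim at time $t$. Suppose that $\sum_{j\ge t}|\tau_j|\le\sigma$, fix $|c|\le b_{t-1}$, and put $\mathcal C=\mathcal C(c,b_{t-1})$. We drop the index $t$ from $Q$, $K$, $a$ and $\lambda$.

*Step 1: branching without normalization.* Let $\arg u=c-c'$ with $|c'|\le b_t$. Use the representation of $F_t$ with cone $\mathcal C(c',b_t)$, and let $E$ be one of its elementary functions, of degree $k$. By (7),
$$
E_1(\chi)=\int\chi K^s(dz)\,\mathcal P_{u\lambda\chi Q^s}\big[E(\delta_z+\cdot)\big]
$$
is a polynomial in $\chi$ of degree $k+1$ times $e^{-\chi(v_1)}$, where
$$
v_1(x)=n|u|\int\beta(x,z)\big(1-e^{-v(z)}\big)\,Q(x,dz),\qquad\beta=\frac{u\lambda(1+sa)}{n|u|}.
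$$

The argument of $\beta$ differs from $c-c'$ by at most $|\tau_t|+\sigma d_t\le b_t-b_{t-1}$. Hence $\beta\,\mathcal C(c',b_t)\subset\mathcal C$. Also $|\arg\beta|\le10\sigma$ and $|\beta|\ge1-\sigma$. The two parts of Lemma 1 therefore give
$$
v_1\in r_1+\mathcal C,\qquad r_1=\kappa n|u|\,Q(1-e^{-r}).
$$
So $E_1$ is elementary with cone $\mathcal C$.

Compare its expansion, term by term, with (7) applied to $E^\#$ and the positive measure $\kappa n|u|\chi Q$. The latter has exponential factor exactly $e^{-\chi(r_1)}$. We have $|e^{-v}|\le e^{-r}$, and each of the at most $k+1\le2T+2$ integrations costs a factor of at most $(1+\sigma)/\kappa$. The product of these factors is at most 2, so
$$
E_1^\#(\chi)\le2\int\chi K(dz)\,\mathcal P_{\kappa n|u|\chi Q}\big[E^\#(\delta_z+\cdot)\big].
$$
On the right, $\mathcal P$ is a true expectation. Integrating over the mixture gives
$$
\int E_{1,\alpha}^\#(\chi)\,d\alpha\le2M_t\,\chi K1. \tag{9}
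$$
In particular, by Fubini's theorem, $|\varphi_{t,\chi}|\le3M_t$ on the whole sector $|\arg u-c|\le b_t$.

*Step 2: restoring the normalization.* Put $S=\chi Q^s1$, and apply Lemma 2 to $\psi(w)=\varphi_{t,\chi}(w/S)$. The edges of its sector have arguments $c\pm b_t+\arg S$. They lie on opposite sides of the positive axis, at angles between $3\eta$ and $9\sigma$ from it.

Substitute $w=uS$, and write $1/\chi K^s1$ as an exponential integral. This gives
$$
F_{t-1}(\chi)=\frac1{2\pi i}\int_\Gamma d\xi\,e^\xi\int du\int_0^\infty d\omega\int d\alpha\ \ \chi(Q^s1)\,e^{-\chi(\xi uQ^s1+\omega K^s1)}\,E_{1,\alpha}(\chi). \tag{10}
$$
Here $u$ runs along the ray $\arg u=c-b_t$ if $\operatorname{Im}\xi\ge0$, and along $\arg u=c+b_t$ otherwise. The functions $E_{1,\alpha}$ come from Step 1 with $c'=b_t$ and $c'=-b_t$, respectively. If a normalizing sum vanishes, the integrand and its majorant both vanish, so (10) still holds.

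The integrand has degree $k+2$, and it remains to check its cone. The choice of rays gives $|\arg(\xi u)-c|\le\pi/2+\eta-b_t$. Hence, wherever $Q1>0$,
$$
|\arg(\xi uQ^s1)-c|\le\pi/2-b_{t-1}-2\eta .
$$
This point lies an angle $\eta$ inside $\mathcal C$, so its distance to the boundary is at least $\frac\eta2|\xi u|Q1$. Together with Lemma 1(2), this shows that the integrand is elementary with cone $\mathcal C$ and real exponent
$$
r_1+\tfrac\eta2|\xi u|\,Q1+\kappa\omega\,K1 .
$$

Finally, integrate its majorant, first over $\alpha$ using (9), and then over $\omega$ and $|u|$. The factors $\chi K1$ and $\chi Q1$ cancel. What is left is at most
$$
\frac1{2\pi}\int_\Gamma|e^\xi|\,\frac{2(1+\sigma)}{\eta|\xi|}\,\frac{2M_t}{\kappa}\,|d\xi|\le\frac{C}{\eta^2}M_t .
$$
This bounds the size, and it shows that (10) converges absolutely. ∎

### 4) Returning to a fixed number of particles

On $[-\pi,\pi]$ define the complex measure
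$$
\nu(d\tau)=\frac{n!}{2\pi n^n}\exp\big(ne^{i\tau}-in\tau\big)\,d\tau .
$$
For a probability measure $\zeta$, extracting the $n$th Fourier coefficient gives
$$
\int\mathcal P_{ne^{i\tau}\zeta}F\ \nu(d\tau)=\int F(\delta_{z_1}+\dots+\delta_{z_n})\,\zeta^{\otimes n}(dz). \tag{11}
$$
Since $n!\le e\sqrt n\,(n/e)^n$ and $1-\cos\tau\ge\tau^2/5$, we have
$$
|\nu|(d\tau)\le\sqrt n\,e^{-n\tau^2/5}d\tau,\qquad\int e^{n\tau^2/10}\,|\nu|(d\tau)\le6. \tag{12}
$$

Let $R_t$ be the set of $(\tau_{t+1},\dots,\tau_T)$ with $\sum_{j>t}|\tau_j|\le\sigma$, and define
$$
\widehat H(s)=\int_{R_{-1}}F_{-1}(\delta_o)\,d\nu^{\otimes(T+1)} .
$$
This function is holomorphic, and $|\widehat H|\le6^{T+1}M_{-1}$ by Lemma 3.

Now let $s$ be real. We bound $F_{t-1}$ when $(\tau_{t+1},\dots,\tau_T)\in R_t$ but $\tau_t$ is arbitrary. Put $\bar\tau=\min\{|\tau_t|,\sigma\}$ and $q=1-\bar\tau^2/10$. Every $w\in\mathcal C(0,b_t)$ satisfies
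$$
\operatorname{Re}e^{i\tau_t-w}\le q .
$$
Indeed, if $|\operatorname{Im}w|\le\bar\tau/2$, then $\cos(\tau_t-\operatorname{Im}w)\le\cos(\bar\tau/2)\le q$. Otherwise $b_t\ge\sigma$ gives $\operatorname{Re}w\ge|\operatorname{Im}w|\tan\sigma\ge\bar\tau^2/2$.

For an elementary function $E$ in the representation of $F_t$ with this cone, it follows that $\operatorname{Re}(\lambda_te^{-v})\le nqe^{-r}$. Since $q\ge\kappa$, the term-by-term comparison in (7) gives
$$
\big|e^{\lambda_t}\mathcal P_{\lambda_t\zeta}[E(\delta_z+\cdot)]\big|\le2e^{nq}\,\mathcal P_{nq\zeta}\big[E^\#(\delta_z+\cdot)\big]
$$
for every probability measure $\zeta$. Integrating over the mixture and over $z$, we obtain
$$
|F_{t-1}(\chi)|\,|\nu|(d\tau_t)\le\sqrt n\,M_t\,e^{-n\bar\tau^2/10}\,d\tau_t. \tag{13}
$$

Let $(\chi_t)$ be the actual selection system at this real $s$, and put
$$
H_t=\mathbb E\int_{R_t}F_t(\chi_t)\,d\nu^{\otimes(T-t)} .
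$$
Then $H_T=H(s)$ and $H_{-1}=\widehat H(s)$. By (11),
$$
\mathbb E[F_t(\chi_t)\mid\chi_{t-1}]=\int F_{t-1}(\chi_{t-1})\,\nu(d\tau_t).
$$
Thus $H_t-H_{t-1}$ is the expected integral of $F_{t-1}(\chi_{t-1})$ over $([-\pi,\pi]\times R_t)\setminus R_{t-1}$.

On that set $\bar\tau+\sum_{j>t}|\tau_j|\ge\sigma$, and hence $\bar\tau^2+\sum_{j>t}\tau_j^2\ge\sigma^2/(T+1)$. By (12) and (13),
$$
|H_t-H_{t-1}|\le2\pi\,6^T M_t\sqrt n\,\exp\Big(-\frac{n\sigma^2}{10(T+1)}\Big).
$$
Summing over $t$ proves the proposition with $M=7(T+1)6^{T+1}M_{-1}$, whose logarithm is $O(T\log T)$. ∎
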